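# A short proof of the equivalence between probabilistic Boolean networks and dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Boolean networks (PBNs) and dynamic Bayesian networks (DBNs) are two standard stochastic models of gene regulation. Lähdesmäki, Hautaniemi, Shmulevich and Yli-Harja showed that independent PBNs represent the same joint distributions as binary DBNs, and dependent PBNs the same as finite-valued DBNs. Here a PBN has an arbitrary initial distribution and redraws its rules independently at each step. A DBN is homogeneous and first order, with no within-slice arcs after the initial slice. Their proof treats four conversions separately. This paper obtains all four from one identity, which shows that a PBN trajectory depends in distribution only on the initial law and the laws of individual truth-table entries. Reading off these laws gives a DBN, and filling in the entries independently gives a PBN. Independent filling is a classical device, and the contribution is to reduce the whole equivalence to it. The proof preserves parent sets and covers alphabets of any finite size.

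**Keywords:** Gene regulatory networks; Probabilistic Boolean networks; Dynamic Bayesian networks; Coupling

## 1. Introduction

A coarse model of gene regulation can describe the response of a gene to its regulators by rules or by probabilities. Boolean networks [2] use rules, and probabilistic Boolean networks (PBNs) [3] choose those rules at random. Dynamic Bayesian networks (DBNs) [4] instead give each gene a conditional probability table (CPT). Each description has its own methods of analysis, so it is useful to be able to pass between them.

Lähdesmäki et al. [1, Theorems 1 and 3] proved that this is possible for the model classes recalled in Section 2. They treat independent and dependent PBNs separately, each in two directions. To convert a binary DBN, they sort the CPT, form nested disjunctions and evaluate a telescoping sum. To convert a general DBN, they run a subtraction algorithm, which needs an invariant and a termination argument. Alphabet sizes are taken to be powers of two for convenience.

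Related representations are well known elsewhere. A finite Markov chain can be generated by iterating random maps [5], and the textbook proof cuts the unit interval according to cumulative probabilities [6, Section 1.2]. Choosing the values of the map independently is also classical. It is Kuhn's passage from behavior strategies to mixed strategies [7], and it gives the maximum entropy representation of a Markov chain [8]. Random functions also represent conditional distributions in causal models [9], and their identification with couplings of the rows of a CPT is explained in [10].

The closest work on PBNs that I know is by Apostolopoulou and Marculescu [11, Propositions 1 and 2]. They convert independent PBNs to and from a stochastic conjunctive normal form with one random clause for each network state. Composing their conversions amounts to independent filling for binary nodes, with all nodes as inputs. Those propositions do not treat dependent PBNs or larger alphabets.

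This paper proves both theorems of [1], in both directions, from a single identity. It needs no separate binary case, ordering of values, iteration, normal form or continuous auxiliary variable. The idea is that a PBN draws a whole truth table and then reads one entry, whereas a DBN draws only the entry that is read. This is an instance of the principle of deferred decisions [12]. The resulting proof is simpler than any published proof of the equivalence known to me. I do not claim to have shortened the classical one-line product construction, which is used here and verified in full.

Section 2 fixes the models, and Section 3 contains the entire proof. Section 4 recovers the bounds of [1] on the number of predictors, and Section 5 discusses the scope of the argument.

## 2. Network models

Both models have $m$ components. Component $j$ has a *parent set* $P_j\subseteq\{1,\dots,m\}$. For a state $\mathbf x=(x_1,\dots,x_m)$, write $\mathbf x_{P_j}=(x_i)_{i\in P_j}$. An empty parent set has exactly one configuration.

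### 2.1. Probabilistic Boolean networks

The binary nodes of a PBN are partitioned into $m$ *blocks*. Block $j$ has $b_j$ nodes and takes values in $S_j=\{0,1\}^{b_j}$. It is updated by a random function

$$F_j:\ \prod_{i\in P_j}S_i\longrightarrow S_j ,$$

and $F_1,\dots,F_m$ are independent. The $b_j$ coordinates of $F_j$ are random Boolean functions. Their possible values are the *predictors* of the corresponding nodes, and their distributions give the *selection probabilities*.

The initial state $\mathbf X(0)$ has an arbitrary distribution $\mu$, as in [1, Section 3]. Let $F_{j,t}$ be a copy of $F_j$ for each $t\ge1$, with all these copies and $\mathbf X(0)$ mutually independent. The network evolves by

$$X_j(t)=F_{j,t}\big(\mathbf X_{P_j}(t-1)\big). \tag{1}$$

A PBN is *independent* when every block can be taken to be a single node. Larger blocks allow the predictors within a block to be dependent, as in [1, Eq. (6)]. Every PBN fits this description, if necessary with a single block. For $P_j$ one may take the blocks that contain an essential variable of some predictor of block $j$.

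### 2.2. Dynamic Bayesian networks

Node $j$ of a DBN takes values in a finite set $A_j$. The initial slice is a Bayesian network. Thus its distribution $\mu$ is a product of conditional distributions, one for each node given its parents in an acyclic graph.

At every later time $t$, the parents of node $j$ are the nodes $P_j$ of slice $t-1$. Its CPT does not depend on $t$. It has one *row* $p_j(\cdot\mid\mathbf y)$, a distribution on $A_j$, for each parent configuration $\mathbf y$. The DBN assigns to a time-series $\mathbf x(0),\dots,\mathbf x(T)$ the probability

$$\mu(\mathbf x(0))\prod_{t=1}^{T}\prod_{j=1}^{m}p_j\big(x_j(t)\mid \mathbf x_{P_j}(t-1)\big). \tag{2}$$

The DBN is *binary* if every $A_j$ is $\{0,1\}$.

## 3. Relationships between PBNs and DBNs

### 3.1. Time-series in PBNs

Fix a time-series $\mathbf x(0),\dots,\mathbf x(T)$. By (1), a PBN follows it exactly when $\mathbf X(0)=\mathbf x(0)$ and

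$$F_{j,t}\big(\mathbf x_{P_j}(t-1)\big)=x_j(t)\qquad(1\le j\le m,\ 1\le t\le T).$$

The arguments in these conditions are fixed, so each condition concerns a different member of the independent family $\mathbf X(0)$, $(F_{j,t})$. The probability of the time-series is therefore

$$\mu(\mathbf x(0))\prod_{t=1}^{T}\prod_{j=1}^{m}\Pr\big\{F_j\big(\mathbf x_{P_j}(t-1)\big)=x_j(t)\big\}. \tag{3}$$

Compare this with (2). A PBN and a DBN with the same states, parent sets and initial distribution agree for every $T$ whenever

$$\Pr\{F_j(\mathbf y)=z\}=p_j(z\mid\mathbf y)\qquad\text{for all }j,\ \mathbf y,\ z. \tag{4}$$

It remains to obtain each side of (4) from the other.

### 3.2. A PBN as a DBN

Given a PBN, put $A_j=S_j$ and define $p_j$ by (4). Each row is a distribution, since it is the law of $F_j(\mathbf y)$. The chain rule

$$\mu(\mathbf x)=\prod_{j=1}^m\mu(x_j\mid x_1,\dots,x_{j-1})$$

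supplies the initial Bayesian network, with any distribution used when the conditioning event has probability zero.

### 3.3. A DBN as a PBN

Given a DBN, choose $b_j\ge1$ with $2^{b_j}\ge|A_j|$ and identify $A_j$ with a subset of $S_j$. Give the unused words probability zero in $\mu$ and in the existing rows, and fill the new rows with arbitrary distributions. The original time-series keep their probabilities (2), which sum to one. We may therefore assume $A_j=S_j$.

Keep $\mu$, and *draw all the entries $F_j(\mathbf y)$ independently, each from its row $p_j(\cdot\mid\mathbf y)$*. Then $F_1,\dots,F_m$ are independent random functions of the required arguments, and (4) holds by construction.

Explicitly, block $j$ selects the function $f$ with probability

$$\Pr\{F_j=f\}=\prod_{\mathbf y}p_j\big(f(\mathbf y)\mid\mathbf y\big). \tag{5}$$

Summing (5) over all $f$ with $f(\mathbf y)=z$ gives $p_j(z\mid\mathbf y)$, because every other row sums to one. Summing also over $z$ gives one.

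This proves the following theorem.

**Theorem 1.** *Consider PBNs and DBNs as defined in Section 2.*

*(a) Every PBN is represented by a DBN whose nodes are the blocks of the PBN.*

*(b) Every DBN is represented by a PBN in which node $j$ is coded by a block of $b_j$ bits, for any $b_j\ge1$ with $2^{b_j}\ge|A_j|$.*

*In both cases the parent sets are preserved, and the joint distributions of the corresponding variables at times $0,\dots,T$ agree for every $T$.*

Taking every $b_j=1$ gives the equivalence of independent PBNs and binary DBNs, which is Theorem 1 of [1]. Arbitrary blocks give the equivalence of dependent PBNs and discrete-valued DBNs, which is Theorem 3 of [1].

As in the construction of [1], dependence within a block is permitted here but not required. It can also be forced, at the cost of spare bits and possibly one more arc. Code node $1$ with $b_1\ge2$ bits so that some word $u$ is unused, and include $1$ in $P_1$. Fill a new row $\mathbf y$ having $y_1=u$ with a fair choice between $0\cdots0$ and $1\cdots1$. Two bits of $F_1(\mathbf y)$ are then equal and nonconstant, so the PBN is not independent. The distribution of the time-series is unchanged.

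**Example 2.** The second node of [1, Example 2] equals $1$ with probabilities $0.4,\ 0.4,\ 0,\ 0.6$ when its parents are $00,\ 01,\ 10,\ 11$. Write a predictor as the list of its values at these four inputs. Eq. (5) gives:

| Predictor | 0000 | 0001 | 0100 | 0101 | 1000 | 1001 | 1100 | 1101 |
|---|---|---|---|---|---|---|---|---|
| Probability | 0.144 | 0.216 | 0.096 | 0.144 | 0.096 | 0.144 | 0.064 | 0.096 |

For instance, the predictor $1101$ has probability $0.4\cdot0.4\cdot1\cdot0.6=0.096$. The four predictors that equal $1$ at input $00$ have total probability $0.4$, as (4) requires.

## 4. Benefits of the entrywise description

Condition (4) prescribes the law of each truth-table entry and says nothing about how the entries of one table depend on each other. Its solutions for block $j$ are exactly the joint distributions, or *couplings*, that have the rows of $p_j$ as marginals. This explains the non-uniqueness observed in [1], and it allows any coupling to replace (5).

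That freedom matters when few predictors are wanted. For a block of $b$ bits with $q$ parent bits, (5) may use all $2^{b2^q}$ functions. The constructions of [1] use at most $2^q+1$ functions when $b=1$, and at most $2^{q+b}$ in general. Theorem 1 makes no assertion about these numbers, but the textbook coupling [6] recovers both bounds.

Suppose that row $\mathbf y$ has $k_{\mathbf y}$ nonzero entries. Cut $[0,1)$ into $k_{\mathbf y}$ half-open intervals, labeled by the possible values $z$ and of lengths $p_j(z\mid\mathbf y)$. Draw one uniform point $U_j\in[0,1)$, independently for each block. For every $\mathbf y$, let $F_j(\mathbf y)$ be the label of the interval of row $\mathbf y$ that contains $U_j$.

Then (4) holds. All the rows together have at most $\sum_{\mathbf y}(k_{\mathbf y}-1)$ interior cut points, and the function $F_j$ does not change while $U_j$ stays between consecutive cut points. This gives the following bound, which is known for couplings [13, Lemma 5.1].

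**Proposition 3.** *In Theorem 1(b), a block of $b$ bits with $q$ parent bits can be made to select among at most*

$$1+\sum_{\mathbf y}(k_{\mathbf y}-1)\ \le\ 2^q(2^b-1)+1$$

*functions, where $k_{\mathbf y}$ counts the nonzero entries in row $\mathbf y$ of its CPT, extended as in Section 3.3.*

The right side equals $2^q+1$ when $b=1$ and never exceeds $2^{q+b}$. In Example 2, placing the interval labeled $1$ first gives the predictors $1101$, $0001$ and $0000$, with probabilities $0.4$, $0.2$ and $0.4$. These are the three obtained by the sorting construction in [1]. Further algorithms and bounds for sparse PBNs are given in [14].

## 5. Discussion

Beyond the chain rule and the multiplication of independent probabilities, the proof uses one fact: finitely many distributions on a finite set have a coupling. The theorem in turn implies this fact. Given distributions $\nu_1,\dots,\nu_r$, take a DBN whose first node is initially uniform on $\{1,\dots,r\}$ and whose second node has the first as its only parent, with rows $\nu_1,\dots,\nu_r$. In the PBN of Theorem 1(b), the vector $(F_2(1),\dots,F_2(r))$ couples these distributions. Thus the one existence statement in the proof is itself a special case of the theorem.

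The argument also shows the scope of the equivalence. Eq. (3) holds because a trajectory reads each random table only once. If a table is retained for several steps, as in the context-switching extension described in [1, Section 5], the dependence between its entries can become visible. The CPTs alone then need not determine the process, and the DBN of [1] for that extension includes the current rule as a hidden variable.
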